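# On Reachable Epistemic States in Logic Program Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Slota, Baláž and Leite introduced update semantics that admit both strong and default negation in rule heads, so that updates can lead from any epistemic state to any other. This is achieved when a state is a single interpretation. An updated program, however, determines a *set* of interpretations.

In this paper we determine how far reachability extends to such sets under their two semantics, over a fixed vocabulary of $n$ atoms and without auxiliary atoms. A set is reachable if and only if no two of its members differ in exactly one objective literal, and then $2n$ updates reach it from every history. We prove that this number is optimal up to a constant factor: for large $n$, some reachable sets are not the model set of any sequence of at most $n/4000$ programs, however large those programs are. For an explicit family of sets we obtain a bound of order $n/\log n$.

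## 1 Introduction

A knowledge base written as an answer-set program has to be modified as the world it describes changes. A prominent approach keeps the whole sequence of updates and lets newer rules reject older ones that contradict them (Eiter et al. 2002; Leite 2003; see Leite and Slota 2023 for a survey). The refined semantics (Alferes et al. 2005) and its well-supported counterpart (Banti et al. 2005) additionally forbid circular justifications of a rejection.

Slota, Baláž and Leite (2014) extended both to programs with strong negation. A principal reason for admitting both negations in rule heads is that updates should be able to reach every epistemic state, and they list this among the features of their proposal. For a single interpretation, one update consisting of facts is indeed enough. But an agent may entertain several views of the world, and its state is then the set of all models of its program.

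**Example 1.1 (Unconfirmed report).** An agent at a railway crossing (cf. Leite 2003) is unsure whether a report of an approaching train counts as evidence. It wishes to retain two views, $\{\mathsf{train}\}$ and $\emptyset$, which agree on everything else. As we shall see, no sequence of updates produces this state. Yet the views $\{\mathsf{train},\mathsf{wait}\}$ and $\emptyset$ can be produced together, although no single program has both as stable models.

So updates add expressive power, but not without limit. We ask which states they reach and how many updates are needed. The second question does not concern the size of programs, since one update may contain exponentially many rules and describe every intended model in full. One might therefore expect a small constant number of updates to suffice. We show that it does not.

For both extended semantics, over a fixed vocabulary of $n$ atoms, our contributions are the following:

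- we characterise the reachable states as those in which no two interpretations differ in exactly one objective literal;
- we construct, for each such state, $2n$ updates that lead to it from every history;
- we exhibit, for $n\equiv3\pmod 4$, a simple reachable state that requires a sequence of $\Omega(n/\log n)$ programs;
- we prove by a probabilistic argument that some reachable states require $\Omega(n)$ programs, so the worst-case number of updates is $\Theta(n)$.

The closest earlier results concern single programs. The stable models of a normal program form an antichain, and every finite non-empty antichain of finite sets arises in this way (Cholewiński and Truszczyński 1999). Eiter et al. (2013) and Strass (2015) study such *realisability* questions more generally. For update sequences, Slota and Leite (2013) show how to condense a sequence into one program of a richer language, under semantics that permit circular rejections. We know of no earlier characterisation or length bound for the model sets of the semantics considered here.

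Section 2 recalls the semantics. Section 3 identifies the reachable states, Section 4 presents the lower bounds and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Background

We follow Slota, Baláž and Leite (2014), taking the vocabulary to be finite.

### 2.1 Logic Programs

Fix atoms $\mathcal A=\{p_1,\dots,p_n\}$ with $n\ge1$. The set $\mathcal L$ of *objective literals* contains $p$ and $\neg p$ for each atom $p$, and $\neg\neg p$ stands for $p$. A *literal* is $l$ or ${\sim}l$, where $l\in\mathcal L$. The literals *in conflict* with a given one are
$$\overline l=\{{\sim}l,\neg l\},\qquad \overline{{\sim}l}=\{l\}.$$

An *interpretation* is a set $J\subseteq\mathcal L$ containing no pair $p,\neg p$. We put $J^*=J\cup\{{\sim}l\mid l\in\mathcal L\setminus J\}$. The *distance* between $J$ and $K$ is the size of their symmetric difference $J\triangle K$.

A *rule* $\pi=(H_\pi\leftarrow B_\pi)$ has a literal as its head and a set of literals as its body. A *program* is a set of rules. The rule $\pi$ is *active* in $J$ if $B_\pi\subseteq J^*$. It is *violated* by $J$ if it is active and $H_\pi\notin J^*$.

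A *level mapping* is a function $\ell:\mathcal L\to\mathbb N$, extended by $\ell({\sim}l)=\ell(l)$. We write $\ell^\uparrow(S)$ and $\ell^\downarrow(S)$ for the largest and smallest level in a set $S$ of literals, with $\ell^\uparrow(\emptyset)=0$.

### 2.2 Rule Updates

A *dynamic logic program* (DLP) of *length* $k\ge1$ is a sequence $\mathbf P=\langle P_1,\dots,P_k\rangle$ of programs. Occurrences of a rule in different components are treated as distinct. For a set of literals $S$, the *remainder* $\mathsf{rem}(\mathbf P,S)$ consists of the rules $\pi\in P_i$ for which no $\sigma\in P_j$ with $j>i$ satisfies $H_\sigma\in\overline{H_\pi}$ and $B_\sigma\subseteq S$.

**Definition 2.1 (Extended RD-semantics).** Let $T_{\mathbf P,J}(S)$ be the set of heads of those rules
$$\pi\in\mathsf{rem}(\mathbf P,J^*)\cup\{({\sim}l.)\mid l\in\mathcal L\setminus J\}$$
such that $B_\pi\subseteq S$ and no rule of $\mathsf{rem}(\mathbf P,S)$ that is active in $J$ has its head in $\overline{H_\pi}$. Then $J\in[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ if and only if $J^*=\bigcup_{t\ge0}T^t_{\mathbf P,J}(\emptyset)$.

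**Definition 2.2 (Extended WS-semantics).** We have $J\in[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$ if and only if, for some level mapping $\ell$:

1. for every $\pi\in P_i$ violated by $J$, some $\sigma\in P_j$ with $j>i$ is active in $J$ and satisfies $H_\sigma\in\overline{H_\pi}$ and $\ell^\downarrow(\overline{H_\pi})>\ell^\uparrow(B_\sigma)$;
2. every $l\in J$ is the head of some $\pi\in\mathsf{rem}(\mathbf P,J^*)$ that is active in $J$ and satisfies $\ell(l)>\ell^\uparrow(B_\pi)$.

**Proposition 2.3 (Slota, Baláž and Leite 2014).** *For every DLP $\mathbf P$, $[\![\mathbf P]\!]^\neg_{\mathsf{WS}}\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$. If $\mathbf P$ has no strong negation, its extended WS-models are exactly its refined dynamic stable models.*

That paper also states the converse inclusion, but it fails for $\langle\{p.\},\{{\sim}p\leftarrow{\sim}\neg p.\}\rangle$. Here $\emptyset$ is an extended RD-model, since the operator derives ${\sim}\neg p$ and then ${\sim}p$. Condition 1 of Definition 2.2 would require $\min(\ell(p),\ell(\neg p))>\ell(\neg p)$. We therefore use only Proposition 2.3, and our results cover both semantics.

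## 3 Reachable Epistemic States

An *epistemic state* is a set of interpretations. It is *reachable* under a semantics if it is the set of models of some DLP. The obstacle in Example 1.1 is captured by the following notion.

**Definition 3.1 (Separated state).** An epistemic state is *separated* if no two of its members are at distance one.

Note that $\{p\}$ and $\{\neg p\}$ are at distance two.

**Theorem 3.2.** *For every DLP $\mathbf P$, the states $[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ and $[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$ are separated.*

There is no other obstacle. To show this, we let every intended model derive its default literals from $p_1$ up to $p_n$, and then its objective literals from $p_n$ down to $p_1$. Rules written for different models may conflict. We order them by the number of objective literals that the model contains over the preceding atoms.

Let $\mathcal L_i=\{p_i,\neg p_i\}$ and $N(J)=J^*\setminus J$. For a set of literals $S$, let $S_{<i}$ and $S_{>i}$ be its parts over the atoms of index below and above $i$.

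**Definition 3.3 (Updates leading to a state).** Given a state $\mathcal M$, the programs $U_1,\dots,U_{2n}$ consist of the following rules. For $J\in\mathcal M$, $1\le i\le n$ and $l\in\mathcal L_i$, put $w=|J_{<i}|$ and
$$
\rho(J,l)=\begin{cases}
({\sim}l\leftarrow N(J)_{<i})\ \text{ in } U_{2(n-w)-1}&\text{if } l\notin J,\\
(l\leftarrow N(J)\cup J_{>i})\ \text{ in } U_{2(n-w)}&\text{if } l\in J.
\end{cases}
$$
For every interpretation $K\notin\mathcal M$, the program $U_{2n}$ also contains $(p_1\leftarrow K^*)$ and $({\sim}p_1\leftarrow K^*)$.

**Theorem 3.4.** *Let $\mathcal M$ be separated. Appending $U_1,\dots,U_{2n}$ to any DLP yields a DLP whose set of models is $\mathcal M$ under both extended semantics.*

Thus the two semantics reach the same states, and the history has no influence on which states remain reachable. Most states are not reachable at all.

**Corollary 3.5.** *Under either extended semantics, the maximum number of models of a DLP over $n$ atoms is $(3^n+1)/2$. The proportion of states that are reachable is at most $(3/4)^{(3^n-1)/2}$.*

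## 4 The Number of Updates

Definition 3.3 may appear wasteful. If the inequality on levels is deleted from condition 1 of Definition 2.2, then *every* state $\mathcal M$ is obtained from two programs. The first contains all objective literals as facts. The second contains $({\sim}l\leftarrow J^*)$ for $J\in\mathcal M$ and $l\notin J$, together with the rules for $K\notin\mathcal M$ from Definition 3.3.

Once circular rejections are forbidden, no fixed number of programs suffices, even for separated states.

**Example 4.1 (Even minority).** Let $n\equiv3\pmod4$, read the atoms as $n$ votes, and suppose all we know is that the minority has even size:
$$\mathcal M_n=\{J\subseteq\mathcal A\mid \min(|J|,n-|J|)\text{ is even}\}.$$
Changing one vote alters the size of the minority by one, unless that size is $(n-1)/2$ both before and after. As $(n-1)/2$ is odd, $\mathcal M_n$ is separated and hence reachable.

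**Theorem 4.2.** *Let $n\equiv3\pmod4$. Every DLP $\mathbf P$ with $\mathcal M_n\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ has length greater than $n/(16\lceil\log_2n\rceil)$.*

A less explicit state removes the logarithm. This is our main result.

**Theorem 4.3.** *For all sufficiently large $n$ there is a separated state $\mathcal M\subseteq2^{\mathcal A}$ such that every DLP $\mathbf P$ with $\mathcal M\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ has length greater than $n/4000$.*

Neither theorem restricts the size of the programs or their use of strong negation, and both allow $\mathbf P$ to have additional models. By Proposition 2.3, they also apply to the extended WS-semantics and to the original refined semantics.

The two proofs share one idea. Suppose a DLP has length $k$, and every set of atoms at even distance at most $2k$ from some $C\subseteq\mathcal A$ is a model. We show that every subcube of $2^{\mathcal A}$ of positive dimension through $C$ then has a distinguished non-model, its *hole*. The hole may lie far from $C$, yet it is determined by the orders in which the models near $C$ derive their literals. In Example 4.1, two such neighbourhoods impose incompatible parities on the same hole. For Theorem 4.3, some neighbourhood determines exponentially many holes, and there are too few possible neighbourhoods for all these holes to avoid a random state.

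**Corollary 4.4.** *Fix either extended semantics. Let $u(n)$ be the least number such that every reachable state over $n$ atoms can be obtained from every DLP by at most $u(n)$ updates. For all sufficiently large $n$,*
$$n/4000-1<u(n)\le2n.$$

## 5 Concluding Remarks

Over a fixed vocabulary, updates with both negations reach precisely the separated states, and the worst case takes $\Theta(n)$ updates. Both limitations stem from the ban on circular rejections. In particular, no method can shorten all DLPs to $o(n)$ components over the same atoms, even if it only has to preserve their current models.

Our bounds treat every atom as part of the state. They do not apply when auxiliary atoms may be introduced and projected away, since a complementary copy of each literal turns any state into an antichain.

We have not optimised the constant in Theorem 4.3. It remains open whether the even minority state itself requires linearly many updates.

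## A Proofs

Unless stated otherwise, $\mathbf P$ is a DLP of length $k$ and *model* means extended RD-model of $\mathbf P$.

**Lemma A.1.** *Each model $J$ can be given a linear order $<_J$ on $\mathcal L$ and a function $h_J:\mathcal L\to\{0,\dots,2k-1\}$ with the following property. If $J\ne K$ are models and $l$ is the $<_J$-least element of $J\triangle K$, then $h_J(l)<h_K(l)$. In particular, $l$ is not the $<_K$-least element of $J\triangle K$.*

*Proof.* The operator $T_{\mathbf P,J}$ is monotone, so the sets $S_t=T^t_{\mathbf P,J}(\emptyset)$ increase to $J^*$. Let $t(l)\ge1$ be the first stage containing $l$ or ${\sim}l$. Let $<_J$ order $\mathcal L$ by $t(l)$, breaking ties arbitrarily, and put $S(J,l)=S_{t(l)-1}$. We define $h_J$ as follows.

- If $l\in J$, fix a rule $\pi(J,l)\in\mathsf{rem}(\mathbf P,J^*)$ with head $l$ and body contained in $S(J,l)$. If it lies in $P_i$, put $h_J(l)=2i-1$.
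- If $l\notin J$ and no rule with head $l$ is active in $J$, put $h_J(l)=0$.
- Otherwise, let $P_i$ be the last component containing a rule with head $l$ that is active in $J$, and put $h_J(l)=2i$. Since ${\sim}l\in T_{\mathbf P,J}(S(J,l))$, this rule is not in $\mathsf{rem}(\mathbf P,S(J,l))$. Hence some rule $\sigma(J,l)\in P_j$ with $j>i$ has its head in $\overline l$ and its body contained in $S(J,l)$. In particular, $i\le k-1$.

Now let $l$ be $<_J$-least in $J\triangle K$. The two models agree on all objective literals preceding $l$, so $S(J,l)\subseteq K^*$. There are two cases.

a) Suppose $l\in J\setminus K$ and $h_J(l)=2i-1$. Then $\pi(J,l)\in P_i$ is active in $K$, so $h_K(l)\ge2i$.

b) Suppose $l\in K\setminus J$, with $h_J(l)=2i$ and $h_K(l)=2i'-1$. If $i=0$, we are done. Otherwise $\sigma(J,l)\in P_j$ is active in $K$. As $\pi(K,l)\in P_{i'}$ belongs to $\mathsf{rem}(\mathbf P,K^*)$, we have $i'\ge j>i$. Thus $h_K(l)>h_J(l)$.

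Finally, if $l$ were also $<_K$-least, the opposite inequality would hold as well. ∎

**Theorem 3.2.** *The states $[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ and $[\![\mathbf P]\!]^\neg_{\mathsf{WS}}$ are separated.*

*Proof.* If two models satisfy $J\triangle K=\{l\}$, then $l$ is least in both orders, contrary to Lemma A.1. The claim for the WS-semantics follows from Proposition 2.3. ∎

**Theorem 3.4.** *If $\mathcal M$ is separated, appending $U_1,\dots,U_{2n}$ to any DLP yields the set of models $\mathcal M$ under both extended semantics.*

*Proof.* Call the resulting DLP $\mathbf R$. By Proposition 2.3, it suffices to show that $[\![\mathbf R]\!]^\neg_{\mathsf{RD}}\subseteq\mathcal M\subseteq[\![\mathbf R]\!]^\neg_{\mathsf{WS}}$.

Let $K\notin\mathcal M$. The two rules added for $K$ are active in $K$ and lie in the last component, so they belong to every remainder. Hence $T_{\mathbf R,K}$ never produces $p_1$ or ${\sim}p_1$, and $K\notin[\![\mathbf R]\!]^\neg_{\mathsf{RD}}$.

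Now let $K\in\mathcal M$. For $l\in\mathcal L_i$, put $\ell(l)=i$ if $l\notin K$ and $\ell(l)=2n+1-i$ if $l\in K$. Every rule $\rho(K,l)$ is active in $K$, and
$$\ell^\uparrow(B_{\rho(K,l)})<\ell(l).\tag{1}$$

We claim that every rule with head $l$ or ${\sim}l$ that is violated by $K$ lies in a component strictly earlier than that of $\rho(K,l)$. This is clear for rules of the original DLP. The rules added for interpretations outside $\mathcal M$ are not active in $K$. It remains to consider an active rule $\rho(J,l)$, where $J\in\mathcal M$ disagrees with $K$ on $l\in\mathcal L_i$. Put $w=|J_{<i}|$ and $v=|K_{<i}|$.

a) If $l\in K\setminus J$, activity gives $K_{<i}\subseteq J_{<i}$. So $v\le w$ and $2(n-w)-1<2(n-v)$.

b) If $l\in J\setminus K$, activity gives $K\subseteq J$ and $K_{>i}=J_{>i}$. If also $K_{<i}=J_{<i}$, then $J\triangle K=\{l\}$, which separation excludes. So $v<w$ and $2(n-w)<2(n-v)-1$.

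This proves the claim. We now verify the two conditions of Definition 2.2.

For condition 1, a violated rule with head $l$ or ${\sim}l$ is rejected by $\rho(K,l)$. If the head is ${\sim}l$, the required inequality is (1). If the head is $l\in\mathcal L_i$, then $l\notin K$ and $\ell(\neg l)\ge i=\ell(l)$. So $\ell^\downarrow(\overline l)=\ell(l)$, and (1) applies again.

For condition 2, let $l\in K$. Every active rule with head ${\sim}l$ or $\neg l$ is violated, so it precedes $\rho(K,l)$ or $\rho(K,\neg l)$, respectively. The latter lies one component before $\rho(K,l)$. Thus $\rho(K,l)\in\mathsf{rem}(\mathbf R,K^*)$, and it supports $l$ by (1). ∎

**Corollary 3.5.** *The maximum number of models is $(3^n+1)/2$, and the proportion of reachable states is at most $(3/4)^{(3^n-1)/2}$.*

*Proof.* Pair each interpretation $J\ne\{\neg p_1,\dots,\neg p_n\}$ with $J\triangle\{p_i\}$, where $i$ is least such that $\neg p_i\notin J$. This gives $(3^n-1)/2$ disjoint pairs, and a separated state contains at most one member of each. Both upper bounds follow. The state $\{J\mid |J|\equiv n\pmod2\}$ is separated and has $(3^n+1)/2$ members. ∎

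For the lower bounds, fix the orders of Lemma A.1. For $C,D\subseteq\mathcal A$ and $r\ge0$, define
$$Q(C,D)=\{K\subseteq\mathcal A\mid K\triangle C\subseteq D\},$$
$$\mathrm{Ev}(C,r)=\{K\subseteq\mathcal A\mid |K\triangle C|\text{ is even and at most }r\}.$$
We call $Q(C,D)$ a *subcube* with *free atoms* $D$. For $p\in D$, a *$p$-leader* of this subcube is a model $K$ in it such that $p$ is the $<_K$-least element of $D$.

**Lemma A.2.** *Any two $p$-leaders of a subcube agree on $p$. Moreover, if all members of $\mathrm{Ev}(C,2k)$ are models and $p\in D$, then $Q(C,D)$ has a $p$-leader $K\in\mathrm{Ev}(C,2k)$ with $|(K\triangle C)\cup\{p\}|\le2k$.*

*Proof.* If two $p$-leaders disagreed on $p$, then $p$ would be the least element of their symmetric difference in both orders. This contradicts Lemma A.1.

For the second claim, start with $K_0=C$. We maintain the following invariant: $K_t\in Q(C,D)\cap\mathrm{Ev}(C,2k)$, it differs from $C$ in at most $t$ atoms other than $p$, and $h_{K_t}(p)\le2k-1-t$. The last condition forces $t\le2k-1$.

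If $K_t$ is not a $p$-leader, choose $q\in D$ with $q<_{K_t}p$ and put $K_{t+1}=K_t\triangle\{p,q\}$. Its distance from $C$ is even and at most $t+2\le2k+1$, hence at most $2k$. So $K_{t+1}$ is a model. Since $q$ is $<_{K_t}$-least in $\{p,q\}$, Lemma A.1 shows that $p$ is $<_{K_{t+1}}$-least in it. The same lemma then gives $h_{K_{t+1}}(p)<h_{K_t}(p)$, so the invariant is preserved. The process must therefore stop at a leader with the required properties. ∎

Suppose a subcube $Q$ has a $p$-leader for every free atom $p$. Its *hole* is the unique member of $Q$ that disagrees, on each free atom $p$, with the $p$-leaders. The hole depends only on $Q$ and the fixed orders, and not on the point $C$ used to describe $Q$. Furthermore,
$$\text{if }Q\text{ has a free atom, then its hole is not a model.}\tag{2}$$
Otherwise the hole would be a $p$-leader for its own least free atom $p$, and would disagree with itself.

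The next lemma is a counting form of the parity argument for decision trees of Rivest and Vuillemin (1976).

**Lemma A.3.** *Let $D$ be finite and $g:2^D\to\mathbb F_2$. Suppose that for each $E\subseteq D$ there is a set $W(E)\subseteq D\setminus E$ of size at most $w$ such that $g(E')=g(E)$ whenever $E\subseteq E'\subseteq D\setminus W(E)$. Then, for $m\ge1$, at most $(2w)^m$ sets $F\subseteq D$ of size $m$ satisfy $\sum_{E\subseteq F}g(E)=1$.*

*Proof.* Given such an $F$, start with $(E,U)=(\emptyset,F)$ and maintain the equation $\sum_{X\subseteq U}g(E\cup X)=1$.

If $U\ne\emptyset$, then $U$ meets $W(E)$, as otherwise the sum would consist of an even number of equal terms. Choose $e\in U\cap W(E)$ and split the sum according to whether $e\in X$. One of the pairs $(E,U\setminus\{e\})$ and $(E\cup\{e\},U\setminus\{e\})$ satisfies the equation. Continue with that pair.

At each of the $m$ steps, record the position of $e$ within $W(E)$, under a fixed order of $D$, and which pair was taken. The record determines the successive sets $E$ and elements $e$, and hence $F$. There are at most $(2w)^m$ records. ∎

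**Lemma A.4.** *Let $n\ge2$ and $m=\lceil\log_2n\rceil$. If all members of $\mathrm{Ev}(C,8km)$ are models, then for every non-empty $D\subseteq\mathcal A$ the hole of $Q(C,D)$ is at odd distance from $C$.*

*Proof.* The holes exist by Lemma A.2. Let $D$ be an inclusion-minimal counterexample and $d=|D|$. Its hole is at even distance from $C$ and is not a model, by (2). Hence $d>8km$.

For $p\in D$ and $E\subseteq D$, let $g_p(E)\in\mathbb F_2$ be $1$ exactly when the hole of $Q(C,D\setminus E)$ differs from $C$ on $p$. By the choice of $D$,
$$\sum_{p\in D}g_p(\emptyset)=0,\qquad \sum_{p\in D}g_p(E)=1\quad\text{for }\emptyset\ne E\subsetneq D.\tag{3}$$

Each $g_p$ satisfies the hypothesis of Lemma A.3 with $w=2k$. If $p\in E$, then $g_p$ vanishes on all supersets of $E$, and we take $W(E)=\emptyset$. If $p\notin E$, take a $p$-leader $K$ of $Q(C,D\setminus E)$ as in Lemma A.2 and put $W(E)=(K\triangle C)\cup\{p\}$. Whenever $E\subseteq E'\subseteq D\setminus W(E)$, the model $K$ is still a $p$-leader of $Q(C,D\setminus E')$. So $g_p(E')=g_p(E)$.

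Let $F\subseteq D$ have size $m$. Since $m<d$, equation (3) gives
$$\sum_{p\in D}\ \sum_{E\subseteq F}g_p(E)=2^m-1=1\quad\text{in }\mathbb F_2.$$
So the inner sum is $1$ for some $p$. Counting the sets $F$ by Lemma A.3 yields
$$(d/m)^m\le\binom dm\le d\,(4k)^m.$$
As $d\le n\le2^m$, we obtain $d\le4km\,d^{1/m}\le8km$, a contradiction. ∎

**Theorem 4.2.** *If $n\equiv3\pmod4$ and $\mathcal M_n\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$, then $k>n/(16\lceil\log_2n\rceil)$.*

*Proof.* Suppose not, and put $m=\lceil\log_2n\rceil$. The integer $8km$ is at most $n/2$, hence at most $(n-1)/2$. So $\mathcal M_n$ contains both $\mathrm{Ev}(\emptyset,8km)$ and $\mathrm{Ev}(\mathcal A,8km)$. By Lemma A.4, the hole of $Q(\emptyset,\mathcal A)=Q(\mathcal A,\mathcal A)$ is at odd distance from both $\emptyset$ and $\mathcal A$. But these distances add up to the odd number $n$. ∎

**Theorem 4.3.** *For all sufficiently large $n$ there is a separated $\mathcal M\subseteq2^{\mathcal A}$ such that $\mathcal M\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ implies $k>n/4000$.*

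*Proof.* Let $V(s)=\sum_{i\le s}\binom ni$ and put
$$r=\lfloor n/2000\rfloor,\qquad t=\lfloor n/16\rfloor,\qquad b=V(2r+1).$$
We use the standard estimate $V(s)\le2^{nH(s/n)}$ for $s\le n/2$, where $H$ is the binary entropy. For large $n$ it gives
$$V(r)\le2^{0.007n},\qquad b\le2^{0.012n},\qquad V(t)\le2^{0.34n}.\tag{4}$$
We proceed in three steps.

*1) The possible sets of holes.* A *local description* consists of a set $C\subseteq\mathcal A$ and a linear order on $\mathcal A$ for each $K\in\mathrm{Ev}(C,r)$. Define leaders as before, using only these sets $K$ and these orders. Call the description *admissible* if, for all $D$ and $p\in D$, the subcube $Q(C,D)$ has $p$-leaders and they all agree on $p$.

An admissible description determines the set $X$ of holes of the subcubes $Q(C,D)$ with $D\ne\emptyset$. Let $\mathcal F$ be the family of those sets $X$ that have at least $2^t$ members. This family does not depend on any DLP. There are at most $2^n(n!)^{V(r)}$ descriptions, so
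$$|\mathcal F|\le\exp\bigl(2n^2\,2^{0.007n}\bigr).\tag{5}$$

*2) The choice of $\mathcal M$.* We select points by random priorities, as in Luby (1986). Give the subsets of $\mathcal A$ independent uniform labels from $[0,1]$. Let $\mathcal C$ contain each set whose label is strictly smaller than all other labels within distance $2r+1$. Distinct members of $\mathcal C$ are at distance at least $2r+2$, and each set belongs to $\mathcal C$ with probability $1/b$.

Let $X\in\mathcal F$. Since $V(4r+2)\le b^2$, we can greedily choose at least $2^t/b^2$ members of $X$ at pairwise distances greater than $4r+2$. The balls of radius $2r+1$ around them are disjoint, so their memberships in $\mathcal C$ are independent. Therefore
$$\Pr[X\cap\mathcal C=\emptyset]\le\exp(-2^t/b^3)\le\exp\bigl(-2^{0.026n}\bigr)$$
for large $n$. By (4) and (5), the probability that $\mathcal C$ misses some member of $\mathcal F$ is less than $1/(2b)$ for large $n$.

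On the other hand, $|\mathcal C|$ has expectation $2^n/b$ and never exceeds $2^n$. So $|\mathcal C|\ge2^n/(2b)$ with probability at least $1/(2b)$. We may thus fix $\mathcal C$ such that
$$|\mathcal C|\ge2^n/(2b)\quad\text{and}\quad X\cap\mathcal C\ne\emptyset\ \text{ for all }X\in\mathcal F.\tag{6}$$

Put $\mathcal M=\bigcup_{C\in\mathcal C}\mathrm{Ev}(C,r)$. Two members with the same centre are at even distance, and two with different centres are at distance at least two. So $\mathcal M$ is separated. It also contains $\mathcal C$.

*3) The lower bound.* Suppose $\mathcal M\subseteq[\![\mathbf P]\!]^\neg_{\mathsf{RD}}$ and $k\le n/4000$. Then $2k\le r$. By Lemma A.2, every subcube containing a member of $\mathcal C$ has a hole.

Call a pair $(C,D)$ with $C\in\mathcal C$ and $D\subseteq\mathcal A$ *near* if $C$ is within distance $t$ of the hole of $Q(C,D)$, and *far* otherwise. There are $3^n$ subcubes, and each accounts for at most $V(t)$ near pairs. By (4), (6) and $\log_23<1.585$, the total number of pairs satisfies
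$$|\mathcal C|\,2^n\ge4^n/(2b)\ge2\cdot3^n\,V(t)$$
for large $n$. Hence at least half of the pairs are far, and some $C\in\mathcal C$ occurs in at least $2^{n-1}$ far pairs. All of these have $D\ne\emptyset$.

A set $Y$ can be the hole of $Q(C,D)$ only if $Y\triangle C\subseteq D$. If $Y$ is at distance greater than $t$ from $C$, this holds for at most $2^{n-t-1}$ sets $D$. The far pairs with centre $C$ therefore yield at least $2^t$ distinct holes.

By Lemma A.2, the orders $<_K$ for $K\in\mathrm{Ev}(C,r)$, restricted to $\mathcal A$, form an admissible local description whose holes are those determined by $\mathbf P$. Its set of holes thus belongs to $\mathcal F$. By (6), one of these holes lies in $\mathcal C\subseteq\mathcal M$ and is a model. This contradicts (2). ∎

**Corollary 4.4.** *For all sufficiently large $n$, $n/4000-1<u(n)\le2n$.*

*Proof.* Theorems 3.2 and 3.4 give the upper bound. The state of Theorem 4.3 is reachable by Theorem 3.4, so it is obtained from $\langle\emptyset\rangle$ as the model set of a DLP of length at most $u(n)+1$. Theorem 4.3 and Proposition 2.3 now give the lower bound. ∎
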